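# Pseudo-Deterministic Stream Automata: Derandomization and the Space Needed to Estimate Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized streaming algorithm is *pseudo-deterministic* if, on every stream, it returns one fixed correct answer with probability at least 2/3. We study one-pass algorithms of this kind for the problem APPROXFREQ$_p(\epsilon)$ of estimating every coordinate of an $n$-dimensional frequency vector $f$ to within $\epsilon\|f\|_p$.

Fix $p\ge1$, let $\epsilon\le1/8$, and let the bound on the stream length be a sufficiently large polynomial in $n$. We show that the pseudo-deterministic space complexity is $\tilde\Theta(\min\{n,n^{1-1/p}/\epsilon\})$ for insert-only streams and $\tilde\Theta(\min\{n,n^{2-2/p}/\epsilon^2\})$ for general streams. Deterministic algorithms attain both bounds.

The underlying lemma also gives a general derandomization theorem. Suppose a problem is defined on all streams of length at most $m$ over an alphabet $\Gamma$, and its wrong answers can be refuted by a nondeterministic automaton with $W$ states. Then a pseudo-deterministic algorithm using $S$ bits yields a non-uniform deterministic algorithm using $O(S\log(Wm)+\log\log|\Gamma|)$ bits. This overhead is necessary in general.

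## 1 Introduction

A data stream over the domain $[n]$ is a sequence of updates $\pm e_i$, and its frequency vector $f$ is their sum. The stream is *insert-only* if all signs are positive, and *general* if both signs are allowed. The problem APPROXFREQ$_p(\epsilon)$ asks for a vector $\hat f$ with
$$\|\hat f-f\|_\infty\le\epsilon\|f\|_p .$$
All algorithms in this paper make one pass. The notations $\tilde O$ and $\tilde\Theta$ hide factors poly-logarithmic in $n$ and in the stream length.

*Review of algorithms for* APPROXFREQ$_p(\epsilon)$. With randomness the problem is cheap: COUNT-MIN [6] uses space $\tilde O(1/\epsilon)$ for $p=1$, and COUNTSKETCH [4] uses space $\tilde O(1/\epsilon^2)$ for $p=2$. Without randomness it is expensive. For general streams, Ganguly [8] showed that the deterministic complexity is $\tilde\Theta(n^{2-2/p}/\epsilon^2)$ for $1\le p<2$, until this reaches $n$, and is $\tilde\Theta(n)$ for $p\ge2$. For insert-only streams, Kamath, Price and Woodruff [14] proved a deterministic lower bound of $\Omega(n^{1-1/p}/\epsilon)$ for $n^{-1/p}<\epsilon<1/2$. The Misra–Gries algorithm [16] matches it up to a logarithmic factor.

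The case for determinism in [8] is that a customer's discount should not depend on coin tosses. This suggests a weaker requirement. An algorithm may toss coins, provided that its *answer* is, with high probability, a function of the stream alone. Such algorithms are called pseudo-deterministic [10]. They can be exponentially more economical than deterministic ones, as when a fingerprint is used to test whether $f=0$. Is the cost found in [8,14] the price of having no coins, or already the price of giving a reproducible answer? In particular, is there a pseudo-deterministic counterpart of COUNTSKETCH?

*Review of pseudo-deterministic streaming.* Goldwasser, Grossman, Mohanty and Woodruff [12] introduced the model and proved lower bounds for problems such as finding a non-zero coordinate or a duplicate. Lower bounds are now also known for approximate counting [2,13], for finding a missing item [3], and for integer frequency moments [5]. Each of these proofs is specific to its problem.

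A reduction that cuts the stream once cannot answer our question. If an insert-only stream is divided between two parties, the first can simply send those coordinates of its vector $x$ that exceed $\epsilon\|x\|_p$, and there are at most $\epsilon^{-p}$ of them. We must therefore use pseudo-determinism at polynomially many cuts, without losing a factor at each.

*Contributions.* We show that reproducible answers carry the full cost of determinism, up to poly-logarithmic factors.

**Theorem 1.** *For every fixed $p\ge1$ there is a constant $C$ such that the following holds for $n\ge2$, $0<\epsilon\le1/8$ and $m\ge Cn^3$. A pseudo-deterministic algorithm for* APPROXFREQ$_p(\epsilon)$ *on streams of length at most $m$ requires*
$$\Omega\!\left(\frac{\min\{n,\;n^{1-1/p}/\epsilon\}}{\log n}\right)\ \text{ bits for insert-only streams, and}$$
$$\Omega\!\left(\frac{\min\{n,\;n^{2-2/p}/\epsilon^2\}}{\log n}\right)\ \text{ bits for general streams.}$$
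*Deterministic algorithms match both bounds up to factors poly-logarithmic in $n$ and $m$.*

For $p=2$ and constant $\epsilon$, asking for a reproducible answer thus raises the space from poly-logarithmic to $\tilde\Theta(\sqrt n)$, even without deletions.

Our second result applies to many problems at once. Say that a problem is *$W$-refutable* if a nondeterministic automaton with $W$ states can read the stream and then expose any wrong answer. Section 2 gives the formal definition.

**Theorem 2.** *Let a $W$-refutable problem be defined on all streams of length at most $m$ over a finite alphabet $\Gamma$, where $W,m,|\Gamma|\ge2$. If it has a pseudo-deterministic stream automaton with space $S$, then it has a deterministic stream automaton with space*
$$O\big(S\log(Wm)+\log\log|\Gamma|\big).$$
*There are such problems for which deterministic space $\Omega(S\log(Wm))$ is necessary.*

The deterministic automaton is correct on every stream, with no loss of accuracy. It is non-uniform, and we make no claim about its running time. The theorem does not cover algorithms that are pseudo-deterministic only under a promise on the stream. Within these limits, it transfers deterministic space lower bounds to the pseudo-deterministic model. We give an application to graph colouring in Section 3. A result in a similar spirit is known for query complexity, with polynomial overhead [11].

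Our main lemma combines two known ideas. Feldman and Xiao [7] bound Littlestone dimension by one-way communication, using augmented indexing. Malliaris and Shelah [15] show that, when this dimension is small, every set has a large subset on which all tests are nearly constant. We use the majority behaviours of such subsets as configurations of a new automaton. The point is that these behaviours can themselves be computed in space $S$. The construction can therefore be repeated along the stream, with errors that only add up.

*Organization.* Section 2 sets out the model. Section 3 proves the main lemma and Theorem 2. Sections 4 and 5 prove the lower and upper bounds of Theorem 1.

## 2 Review: Stream Automata

A stream is a word of length at most $m$ over a finite alphabet $\Gamma$. A problem specifies, for each stream, which elements of an output set $O$ are correct.

A *deterministic stream automaton* consists of a set of configurations, an initial configuration, a transition function and an output function. It has *space* $S$ if it has at most $2^S$ configurations, where $S\ge1$ is an integer. As with the communication function of [8], no charge is made for computing transitions or printing the output. Lower bounds for this measure therefore apply to ordinary streaming algorithms.

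A *randomized* stream automaton also has a random seed $r$, drawn once and stored free of charge. Its transitions and output may depend on $r$ and on fresh coins. It is *pseudo-deterministic* if, for every stream $\sigma$, there is a correct answer $g(\sigma)$ that it prints with probability at least $2/3$. We call $g$ its *canonical function*.

For a nondeterministic finite automaton over $\Gamma$, write $R(\sigma)$ for the set of states reachable on reading $\sigma$. A problem is *$W$-refutable* if there is such an automaton with at most $W$ states, and a set of states $\mathrm{Bad}(o)$ for each $o\in O$, such that
$$o\text{ is wrong for }\sigma\iff R(\sigma)\cap\mathrm{Bad}(o)\ne\emptyset. \tag{1}$$

The following problems are $W$-refutable with $W$ polynomial in $n$ and $m$.

1. Finding a duplicate, a missing item or a non-zero coordinate, or reporting that there is none. The automaton guesses an item and counts it.
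2. APPROXFREQ$_1(\epsilon)$ and approximate rank queries on insert-only streams. The automaton guesses an item or a threshold, and keeps its count and the stream length.
3. Finding a spanning forest or a maximal matching of the graph formed by the pairs with non-zero net count. The automaton guesses a pair and counts it.

In general, a wrong answer to APPROXFREQ$_p(\epsilon)$ is not exposed by one coordinate, because the allowed error depends on $\|f\|_p$. For this reason Theorem 1 needs a separate argument.

## 3 Derandomizing Stream Automata

Fix a pseudo-deterministic automaton with space $S$ and canonical function $g$.

Let $Y_t$ be the set of words of length at most $m-t$. A *profile at time $t$* is any function $\tau:Y_t\to O$. A distribution $P$ on $\Gamma^t$ *realizes $\tau$ with error $e$* if
$$\Pr_{\sigma\sim P}[\,g(\sigma y)\ne\tau(y)\,]\le e\qquad\text{for every }y\in Y_t.$$
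At time 0, the empty stream realizes $g$ with error 0. In general, a realized profile need not agree everywhere with the behaviour of any one prefix.

Two rules follow from the definition and the union bound.

- *Extension.* Suppose $P$ realizes $\tau$ with error $e$, and $a\in\Gamma$. Appending $a$ to a sample of $P$ realizes the profile $y\mapsto\tau(ay)$ with error $e$.
- *Mixing.* Suppose $P^c$ realizes $\tau^c$ with error $e$ for each $c$, and $\Pr_{c\sim\nu}[\tau^c(y)\ne\tau(y)]\le e'$ for every $y$. Then the $\nu$-mixture of the $P^c$ realizes $\tau$ with error $e+e'$.

**Lemma 1.** *Let $(\tau^c)_{c\in\mathcal C}$ be a finite family of profiles at time $t$, each realized with error at most $1/15$. Let $\mu$ be a distribution on $\mathcal C$, and let $0<\rho\le1/3$. Then there are a set $D\subseteq\mathcal C$ with $\mu(D)\ge\rho^{35S}$ and a profile $\tau$ such that*
$$\Pr_{c\sim\mu}[\,\tau^c(y)\ne\tau(y)\mid c\in D\,]\le\rho\qquad\text{for every }y\in Y_t. \tag{2}$$

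*Proof.* Suppose not. Then, for every $D$ with $\mu(D)\ge\rho^{35S}$, there is a $y$ such that no value of $\tau^c(y)$ has conditional probability at least $1-\rho$ on $D$.

For this $y$, the set $O$ can be divided into two parts, each of conditional probability at least $\rho$. If some value has probability at least $1/3$, separate it from the others. Otherwise, collect values until their total probability first reaches $1/3$.

Put $d=35S+1$. Starting from $\mathcal C$ and splitting repeatedly, we obtain sets $D_u$ with $\mu(D_u)\ge\rho^{|u|}$ for all binary words $u$ of length at most $d$. For each $u$ with $|u|<d$, there are a suffix $y_u$ and a set $O_u\subseteq O$ such that
$$D_{u1}=\{c\in D_u:\tau^c(y_u)\in O_u\},\qquad D_{u0}=D_u\setminus D_{u1}.$$
Choose an element $c(z)\in D_z$ for every $z\in\{0,1\}^d$.

Let $Z$ be uniform in $\{0,1\}^d$, and draw $\sigma$ from a distribution realizing $\tau^{c(Z)}$ with error $1/15$. Run the automaton on $\sigma$ with an independent seed $r$, and let $M$ be the resulting configuration.

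Given $M$, $r$ and $u=Z_1\cdots Z_{j-1}$, we can continue the run on $y_u$ and test whether the output lies in $O_u$. The output equals $\tau^{c(Z)}(y_u)$ except with probability at most $1/3+1/15=2/5$. When it does, the test returns $Z_j$.

Let $h$ be the binary entropy function. Fano's inequality and the chain rule give
$$S\ge I(Z;M\mid r)=\sum_{j=1}^d\big(1-H(Z_j\mid Z_{<j},M,r)\big)\ge d\,(1-h(2/5)).$$
Since $1-h(2/5)>0.029>1/35$, the right side exceeds $S$. This is a contradiction. □

Condition (2) holds for all suffixes at once. Moreover, the bound on $\mu(D)$ involves only the space of the original automaton, however the profiles were obtained.

*Proof (Of Theorem 2).* Add to the refuting automaton an initial state that loops on every letter and belongs to no set $\mathrm{Bad}(o)$. Let $W$ now denote the enlarged number of states. Put
$$\rho=\frac1{30Wm},\qquad L=2\rho^{-35S}.$$

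For $t=0,\dots,m$, we construct the set $K_t$ of configurations of a deterministic automaton at time $t$. Each $\kappa\in K_t$ carries a profile $\tau_\kappa$ and a set $R_\kappa$ of refuting states that includes the added state. We maintain two properties.

(a) If $\sigma$ leads to $\kappa$, then $R(\sigma)\subseteq R_\kappa$.

(b) For each $q\in R_\kappa$, the profile $\tau_\kappa$ is realized with error $t/(15m)$ by a distribution supported on $\{\sigma\in\Gamma^t:q\in R(\sigma)\}$.

The set $K_0$ has one element, which carries $g$ and the set of initial states.

Suppose $K_{t-1}$ has been constructed, and let $\mathcal C=K_{t-1}\times\Gamma$. For $c=(\kappa,a)$, let $\tau^c(y)=\tau_\kappa(ay)$, and let $R^c$ be the set of states reachable from $R_\kappa$ on the letter $a$. By the extension rule, for each $q\in R^c$ there is a distribution $P^{c,q}$, supported on streams that reach $q$, which realizes $\tau^c$ with error $(t-1)/(15m)$.

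We assign the pairs in $\mathcal C$ to new configurations in rounds. In each round, apply Lemma 1 to the uniform distribution on the unassigned pairs, obtaining $D$ and $\tau$. Call a state $q$ *frequent* if $q\in R^c$ for at least $|D|/(2W)$ pairs $c\in D$. Let $D'$ consist of the pairs $c\in D$ for which every state of $R^c$ is frequent. A union bound over the states gives $|D'|\ge|D|/2$.

Create a configuration carrying $\tau$ and the set of frequent states, and direct the transitions in $D'$ to it. Property (a) is preserved by the definition of $D'$.

To check (b), let $q$ be frequent, and choose $c$ uniformly among the pairs in $D$ with $q\in R^c$. By (2), for every $y$,
$$\Pr[\tau^c(y)\ne\tau(y)]\le2W\rho=\frac1{15m}.$$
By the mixing rule, the corresponding mixture of the $P^{c,q}$ realizes $\tau$ with error $t/(15m)$.

We now count configurations. Each round assigns at least a $1/L$ fraction of the remaining pairs, so
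$$|K_t|\le1+L\ln\big(|K_{t-1}|\,|\Gamma|\big).$$
Put $\Lambda=1+\ln|\Gamma|$. If $|K_{t-1}|\le(2L\Lambda)^2$, then, using $\ln x\le x/2$,
$$|K_t|\le L\big(\Lambda+2\ln(2L\Lambda)\big)\le3L^2\Lambda\le(2L\Lambda)^2.$$
Hence there are at most $(m+1)(2L\Lambda)^2$ configurations in all. This gives the stated space bound.

In configuration $\kappa$, the automaton prints the value $o$ of $\tau_\kappa$ on the empty suffix. Suppose $o$ is wrong for a stream $\sigma$ leading to $\kappa$. By (1) and (a), some $q\in R_\kappa$ lies in $\mathrm{Bad}(o)$. By (b), there is a stream $\sigma'$ with $q\in R(\sigma')$ and $g(\sigma')=o$. Then (1) says that $g(\sigma')$ is wrong for $\sigma'$, a contradiction.

The example showing that the overhead is necessary is given in the Appendix. □

As an application, consider streams of at most $n^2$ edges on $n$ vertices. Edges may repeat, and degrees are counted with multiplicity.

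**Corollary 1.** *Fix $c\ge1$. No pseudo-deterministic algorithm with space $n\cdot\mathrm{polylog}(n)$ finds, on all such streams, a proper colouring $\chi$ by positive integers with $\chi(v)\le(\deg v+1)^c$ for every vertex $v$.*

*Proof.* A wrong colouring is exposed by the presence of one edge or by the degree of one vertex. The problem is therefore $O(n^3)$-refutable. Theorem 2 would give a deterministic algorithm with space $n\cdot\mathrm{polylog}(n)$ that colours every graph of maximum degree $\Delta$ with $(\Delta+1)^c$ colours. Assadi, Chen and Khanna [1] prove, by a communication lower bound, that no deterministic one-pass algorithm with this space guarantees $\Delta^{O(1)}$ colours. □

## 4 Lower bounds for APPROXFREQ$_p$

We first show that $g$ is nearly constant on large product sets, even when each factor is reweighted. In this section, entropy and divergence are measured in nats.

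**Lemma 2.** *Consider a pseudo-deterministic automaton with space $S$ on words of length at most $k$. Let $\mu$ be a distribution with full support on $\Gamma$, and let $0<\rho\le1/(15k)$. For $t=1,\dots,k$, one can choose a partition of $\Gamma$, depending on the cells $D_1,\dots,D_{t-1}$ selected from the preceding partitions, such that the following hold.*

*(1.) Each partition has entropy at most $B=1+35S\ln(1/\rho)$ under $\mu$.*

*(2.) Every sequence of cells $D_1,\dots,D_k$ has an associated output $o$ with this property. If $\lambda\ge1$, and $X_1,\dots,X_k$ are independent with $\Pr[X_t=a]\le\lambda\,\mu(a\mid D_t)$ for all $t$ and $a$, then*
$$\Pr[\,g(X_1\cdots X_k)\ne o\,]\le k\lambda\rho.$$

*Proof.* We associate with $D_1,\dots,D_t$ a profile $\tau_t$, starting from $\tau_0=g$. The invariant is that every product distribution as in (2.), restricted to its first $t$ letters, realizes $\tau_t$ with error $t\lambda\rho$.

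Suppose $\tau_{t-1}$ is given. By the invariant with $\lambda=1$ and the extension rule, each profile $y\mapsto\tau_{t-1}(ay)$ is realized with error at most $1/15$. Apply Lemma 1 repeatedly to $\mu$ conditioned on the letters not yet removed. This produces the cells of a partition, each with a profile $\tau_t$ satisfying (2).

Under a distribution bounded by $\lambda\mu(\cdot\mid D_t)$, the probability in (2) is at most $\lambda\rho$. The mixing rule therefore preserves the invariant. Taking $o$ to be the value of $\tau_k$ on the empty suffix proves (2.).

For (1.), let $J$ be the round in which a $\mu$-random letter is removed, and let $\alpha=\rho^{35S}$. Then $\Pr[J>j]\le(1-\alpha)^j$, so $\mathbb EJ\le1/\alpha$. A random positive integer has entropy at most that of the geometric distribution with the same mean, and hence at most $1+\ln\mathbb EJ$. □

We now take $\Gamma=\{0,1\}^n$ and think of a letter as a block of insertions. The next lemma places one item in almost every block without changing the canonical output. It also controls the effect on the other items.

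**Lemma 3.** *Consider a pseudo-deterministic automaton with space $S$ on words of at most $k$ blocks. Let $0<q\le1/2$, and let $\mu$ be the distribution of $n$ independent bits of mean $q$. Put*
$$\beta=\frac{1+35S\ln(80k/q)}{n}.$$
*There are a uniform index $i\in[n]$, random blocks $X_t,X'_t$ for $1\le t\le k$, and a filtration $(\mathcal F_t)$ in which $\mathcal F_t$ determines $i$ and the blocks up to time $t$, such that the following hold.*

*(1.) The blocks $X_t$ are independent samples of $\mu$, and are independent of $i$.*

*(2.) $\Pr[g(X_1\cdots X_k)\ne g(X'_1\cdots X'_k)]\le1/20$.*

*(3.) $\Pr[X'_{t,i}=0]\le8\beta/q$ for every $t$.*

*(4.) $\Pr[X'_{t,j}=1\mid\mathcal F_{t-1}]\le3q$ for every $t$ and every $j\ne i$.*

*(5.) If $q=1/2$, the vector $b_t=\big(\mathbb E[X'_{t,j}\mid\mathcal F_{t-1}]-\tfrac12\big)_{j\ne i}$ satisfies $\mathbb E\|b_t\|_2^2\le8\beta$.*

*Proof.* Apply Lemma 2 with $\rho=q/(80k)$, so that $B=\beta n$. Independently of $i$, draw the cells $D_1,\dots,D_k$ in order, choosing each cell with its probability under $\mu$. For a cell $D$, let
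$$\pi_i(D)=\mu(x_i=1\mid D).$$
Call $D$ *open* if $\pi_i(D)\ge q/2$.

Given $i$ and the cells, draw all blocks independently as follows. The block $X_t$ is drawn from $\mu(\cdot\mid D_t)$. The block $X'_t$ is drawn from $\mu(\cdot\mid D_t,\,x_i=1)$ if $D_t$ is open, and from $\mu(\cdot\mid D_t)$ otherwise. Let $\mathcal F_t$ be generated by $i$ and by the cells and blocks up to time $t$.

Given $\mathcal F_{t-1}$, the block $X_t$ has distribution $\mu$, which proves (1.). For (2.), condition on $i$ and the cells. Apply Lemma 2 to $X$ with $\lambda=1$ and to $X'$ with $\lambda=2/q$. The outputs differ with probability at most $k\rho(1+2/q)\le1/20$.

Let $\mathrm{kl}(a\|q)$ be the divergence between bits of means $a$ and $q$. Fix one of the partitions, and let $D(x)$ be the cell containing $x\sim\mu$. The bits of $x$ are independent, so
$$\sum_{j=1}^n\mathbb E\,\mathrm{kl}\big(\pi_j(D(x))\,\|\,q\big)=\sum_{j=1}^nI(x_j;D(x))\le H(D(x))\le B.$$
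Since $i$ is uniform and independent of the cells,
$$\mathbb E\,\mathrm{kl}\big(\pi_i(D_t)\,\|\,q\big)\le\beta. \tag{3}$$
For $a\le q/2$ we have $\mathrm{kl}(a\|q)\ge(q-a)^2/(2q)\ge q/8$. Thus $D_t$ fails to be open with probability at most $8\beta/q$, which proves (3.).

Given $\mathcal F_{t-1}$, the density of $X'_t$ with respect to $\mu$ is
$$w(x)=\begin{cases}x_i/\pi_i(D(x))&\text{if }D(x)\text{ is open},\\[2pt] 1&\text{otherwise.}\end{cases}$$
Hence $w(x)\le1+2x_i/q$. For $j\ne i$ this gives $\mathbb E_\mu[w(x)x_j]\le3q$, which is (4.).

Finally, let $q=1/2$ and write $\pi=\pi_i(D(x))$. We claim that
$$|w(x)-2x_i|\le8\,|\pi-\tfrac12|.$$
On an open cell, $\pi\ge1/4$, and the left side is at most $|1/\pi-2|=2|\pi-\frac12|/\pi$. On any other cell, the left side is 1 and $|\pi-\frac12|>1/4$. This proves the claim.

For $j\ne i$, we have $b_{t,j}=\mathbb E_\mu[(w(x)-2x_i)(x_j-\frac12)]$. The functions $2x_j-1$ are orthonormal under $\mu$, so Bessel's inequality gives
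$$\|b_t\|_2^2\le\tfrac14\,\mathbb E_\mu(w(x)-2x_i)^2\le16\,\mathbb E_\mu(\pi-\tfrac12)^2 .$$
Pinsker's inequality $2(\pi-\frac12)^2\le\mathrm{kl}(\pi\|\frac12)$, together with (3), now gives (5.). □

*Proof (Of the lower bounds in Theorem 1).* Take a pseudo-deterministic algorithm with space $S$. Present a block $x$ to it by inserting, in increasing order, the items $j$ with $x_j=1$. After the last block, present a fixed suffix, specified below. The result is a pseudo-deterministic automaton on blocks with space $S$, to which we apply Lemma 3.

Let $f$ and $f'$ be the frequency vectors of the two resulting streams, and let $f'_{-i}$ be $f'$ without coordinate $i$. When the canonical outputs agree, one estimate is correct for both streams, and so
$$f'_i-f_i\le\epsilon\big(\|f\|_p+|f'_i|+\|f'_{-i}\|_p\big). \tag{4}$$
If $\beta\le q/800$, then part (3.) of Lemma 3 and Markov's inequality give
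$$\Pr\Big[\sum_tX'_{t,i}<7k/8\Big]\le0.08. \tag{5}$$
Below, $c$ is a sufficiently large constant depending only on $p$.

*Insert-only streams.* Use the empty suffix, and take
$$k=\lceil14+27c\epsilon n^{1/p}\rceil,\qquad q=1/k.$$
The streams have length at most $nk=O(n^2)$.

By part (4.) of Lemma 3, for $j\ne i$,
$$\mathbb E[e^{f'_j}\mid i]\le(1+3q(e-1))^k\le e^6.$$
The same bound holds for every $f_j$. These coordinates therefore have bounded $p$th moments, and Jensen's inequality gives
$$\mathbb E\|f\|_p\le cn^{1/p},\qquad\mathbb E\|f'_{-i}\|_p\le cn^{1/p}.$$
Also, $\mathbb Ef_i=1$.

Suppose $\beta\le q/800$. Each of these three quantities exceeds ten times the bound on its mean with probability at most $0.1$. Since $0.3+0.08+0.05<1$, there is an outcome in which none of them does, the canonical outputs agree, and $7k/8\le f'_i\le k$. For this outcome, (4) and $\epsilon\le1/8$ give
$$7k/8-10\le k/8+20c\epsilon n^{1/p},$$
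which contradicts the choice of $k$.

Hence $\beta>1/(800k)$. Since $\beta n=O(S\log n)$, we obtain $S=\Omega(n/(k\log n))$. This is the first bound.

*General streams.* Take $q=1/2$, and let $k$ be the smallest even integer with
$$\sqrt k\ge8\,(5+20c\epsilon n^{1/p}).$$
The suffix deletes $k/2$ copies of each item. The streams have length at most $3nk/2=O(n^3)$. Put $\eta=\max\{1,n^{1/p-1/2}\}$, so that $\|v\|_p\le\eta\|v\|_2$ for all $v\in\mathbb R^n$.

Given $i$, every coordinate of $f$ and of $f'_{-i}-\sum_tb_t$ is a sum of $k$ martingale differences bounded by 1. By Azuma's inequality, its $p$th absolute moment is $O(k^{p/2})$. With part (5.) of Lemma 3, this gives
$$\mathbb E\|f\|_p\le c\sqrt k\,n^{1/p},\qquad
\mathbb E\|f'_{-i}\|_p\le c\sqrt k\,n^{1/p}+\eta k\sqrt{8\beta}.$$
Also, $\mathbb E|f_i|\le\sqrt k/2$.

Suppose $\beta\le1/1600$. As before, by (5) there is an outcome in which these three quantities are at most ten times the bounds on their means, the canonical outputs agree, and $3k/8\le f'_i\le k/2$. Then (4) gives
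$$\frac{3k}8\le\frac k{16}+\sqrt k\,(5+20c\epsilon n^{1/p})+10\,\epsilon\eta k\sqrt{8\beta}.$$
The middle term on the right is at most $k/8$. It follows that $\sqrt\beta\ge1/(160\epsilon\eta)$.

In all cases, therefore, $\beta=\Omega(\min\{1,(\epsilon\eta)^{-2}\})$. For $p\le2$ we have $n/\eta^2=n^{2-2/p}$, and for $p\ge2$ we have $\eta=1$. Since $\beta n=O(S\log n)$, the second bound follows. □

## 5 Upper Bound

The matching algorithms are known. We recall them for completeness.

**Lemma 4.** *On streams of length at most $m$,* APPROXFREQ$_p(\epsilon)$ *has a deterministic algorithm with space $\tilde O(\min\{n,n^{1-1/p}/\epsilon\})$ for insert-only streams, and one with space $\tilde O(\min\{n,n^{2-2/p}/\epsilon^2\})$ for general streams.*

*Proof.* Storing $f$ takes $O(n\log m)$ bits. For the other terms, put $\epsilon'=\epsilon/n^{1-1/p}$, as in [8,14]. Since $\|f\|_1\le n^{1-1/p}\|f\|_p$, a solution to APPROXFREQ$_1(\epsilon')$ is a solution to APPROXFREQ$_p(\epsilon)$. The Misra–Gries algorithm [16] provides one in space $\tilde O(1/\epsilon')$ for insert-only streams. CR-precis [9] provides one in space $\tilde O(1/\epsilon'^2)$ for general streams. □

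Every deterministic algorithm is pseudo-deterministic, so Theorem 1 follows.

## References

1. S. Assadi, A. Chen, S. Khanna. Deterministic graph coloring in the streaming model. STOC 2022.
2. V. Braverman, R. Krauthgamer, A. Krishnan, S. Sapir. Lower bounds for pseudo-deterministic counting in a stream. ICALP 2023.
3. A. Chakrabarti, M. Stoeckl. Finding missing items requires strong forms of randomness. CCC 2024.
4. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.
5. M. Chen, A. Pavan, S. Chakraborty, N. V. Vinodchandran. Pseudodeterministic approximation of frequency moments requires linear space. arXiv:2612.17953, 2026.
6. G. Cormode, S. Muthukrishnan. An improved data stream summary: the Count-Min sketch and its applications. J. Algorithms 55(1), 2005.
7. V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. COLT 2014.
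8. S. Ganguly. Deterministically estimating data stream frequencies. COCOA 2009.
9. S. Ganguly, A. Majumder. CR-precis: a deterministic summary structure for update data streams. ESCAPE 2007.
10. E. Gat, S. Goldwasser. Probabilistic search algorithms with unique answers and their cryptographic applications. ECCC TR11-136, 2011.
11. O. Goldreich, S. Goldwasser, D. Ron. On the possibilities and limitations of pseudodeterministic algorithms. ITCS 2013.
12. S. Goldwasser, O. Grossman, S. Mohanty, D. P. Woodruff. Pseudo-deterministic streaming. ITCS 2020.
13. O. Grossman, M. Gupta, M. Sellke. Tight space lower bound for pseudo-deterministic approximate counting. FOCS 2023.
14. A. Kamath, E. Price, D. P. Woodruff. A simple proof of a new set disjointness with applications to data streams. CCC 2021; arXiv:2105.11338.
15. M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. Trans. Amer. Math. Soc. 366(3), 2014.
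16. J. Misra, D. Gries. Finding repeated elements. Science of Computer Programming 2(2), 1982.

## A Proofs

*Proof (Of the last assertion of Theorem 2).* Let $N\ge s\ge2$ and $m=s+1$. The letters are $(\mathrm{write},j,x)$ and $(\mathrm{ask},j,x)$, for $j\in[s]$ and $x\in[N]$. The correct output is 1 if the last letter is $(\mathrm{ask},j,x)$ and the most recent write to register $j$ had value $x$. Otherwise it is 0.

A randomized automaton uses its seed as a random function $[N]\to[3]$. It stores the hash of each register, or a blank, together with one answer bit. It has space $S=2s+1$ and errs with probability at most $1/3$. The correct output is unique, so this automaton is pseudo-deterministic.

A refuting automaton guesses $j$ and stores register $j$. It also stores the current correct output, or a mark that the last letter asked about another register. Thus the problem is $W$-refutable with $W=3s(N+1)$.

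Any two of the $N^s$ ways of filling the registers are distinguished by one further letter. A deterministic automaton therefore needs $s\log N=\Omega(S\log(Wm))$ bits. □
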